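# A Short Proof That the Non-Compliant First Strategy Is Optimal on Parallel Networks With Horizontal Queues

Claude

*Autonomous unpublished manuscript*

***Abstract*—Krichene, Reilly, Amin, and Bayen showed that the Non-Compliant First (NCF) strategy is an optimal Stackelberg strategy on parallel networks with horizontal queues. In their model, latency is constant in free-flow, it is a continuous decreasing function of the flow in congestion, and the free-flow latencies are distinct. We give a short, self-contained proof of their theorem under the same assumptions. The idea is to allow the leader any amount of compliant flow, and to confine the followers to as short an initial segment of the links as possible. This one extremal choice identifies the best Nash equilibrium of the followers and bounds the flow and latency of every link under every strategy. Optimality then takes one line. The proof needs no induction, no classification of equilibria, and no auxiliary game with shifted latencies. It also shows that the NCF strategy is well defined exactly when some Stackelberg strategy exists, and its equality case gives all optimal strategies.**

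***Index Terms*—Extremal argument, horizontal queues, Nash equilibrium, parallel networks, Stackelberg routing.**

## I. Introduction and Main Results

### A. Motivation and Related Work

In Stackelberg routing [1], [2], a leader directs part of the traffic on a network and tries to minimize the total latency, knowing that the other users will respond selfishly. When latency is non-decreasing in the flow, the leader's problem is NP-hard even on parallel links [2]. A congested road behaves differently: the slower it is, the less flow it carries. Krichene, Reilly, Amin, and Bayen [3], extending their conference papers [4], [5], modeled this behavior and proved that on parallel networks an explicit strategy, Non-Compliant First (NCF), is optimal.

The proof in [3] first develops a theory of Nash equilibria. It separates them into two types, establishes an existence criterion by induction on the number of links, and identifies the best equilibrium. It then applies this theory a second time, to the network whose latencies are shifted by the leader's flow, and compares the two equilibria link by link.

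Later work builds on the theorem or changes the model. Jebbari *et al.* [6] compute the optimal cost as a function of the compliance rate. Closest to the present argument are the mixed-autonomy results of Bıyık *et al.* [7], [8]. As in [3], they describe best Nash equilibria by a least feasible link index. They also find the same pattern of congested and saturated links in best altruistic equilibria, although there the least index need not be optimal [7, Remark 1]. Lazar *et al.* [9] treat fully controlled autonomous vehicles in a cell transmission model, and solve one optimization problem for each candidate free-flow path. We know of no earlier proof of the NCF theorem that is simpler than the one in [3].

Our proof also uses a least index. The new step is to take the minimum over a larger set: all equilibria of the followers, in the presence of *any amount* of compliant flow. Members of this set are easy to construct, because surplus flow can simply be declared compliant. This removes the need for the preliminary theory. Two ingredients are not new. The link-by-link bounds correspond to [3, Lemmas 3 and 4], although we derive them differently. The closing inequality condenses [3, (16)–(17)], and is the usual justification of the greedy rule for the continuous knapsack problem [10].

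### B. Model

A source and a sink are joined by $N$ parallel links. Link $n$ has a capacity $x_n^{\max}>0$, a flow $x_n$, and a state $m_n$, equal to $0$ in *free-flow* and to $1$ in *congestion*.

*Definition 1: HQSF Latencies:* A latency function for horizontal queues, single-valued in free-flow (HQSF), is a non-negative function $\ell_n$ on

$$D_n=\big([0,x_n^{\max}]\times\{0\}\big)\cup\big((0,x_n^{\max})\times\{1\}\big)$$

with the following properties.

(A1) $\ell_n(\cdot,0)$ is a constant $a_n$.

(A2) $\ell_n(\cdot,1)$ is continuous and strictly decreasing.

(A3) $\ell_n(x_n,1)\to a_n$ as $x_n\to x_n^{\max}$.

As in [3], we assume $a_1<\dots<a_N$. Continuity is listed in [3, Table I]. We use it only to obtain congestion flows whose existence is asserted in [3, Definition 6], and the Appendix shows that it cannot simply be dropped.

Two immediate consequences will be used without comment. The latency of link $n$ is at least $a_n$, with equality exactly in free-flow. A congested link carries positive flow.

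An *assignment* is a pair $(\boldsymbol x,\boldsymbol m)$ with $(x_n,m_n)\in D_n$ for all $n$. Its *volume* is $\sum_n x_n$, its *support* $\operatorname{supp}(\boldsymbol x)$ is the set of links with $x_n>0$, and its *cost* is

$$C(\boldsymbol x,\boldsymbol m)=\sum_{n=1}^N x_n\,\ell_n(x_n,m_n).$$

### C. Stackelberg Routing Game

An instance $(N,r,\alpha)$ has a demand $r>0$ and a compliance rate $\alpha\in[0,1]$. The leader routes the compliant volume $\alpha r$. The followers have volume

$$d=(1-\alpha)r,$$

and use only the fastest links.

*Definition 2: Outcome:* An *outcome* is a triple $(\boldsymbol s,\boldsymbol t,\boldsymbol m)$ with $\boldsymbol s,\boldsymbol t\in\mathbb R_+^N$ and $\sum_n t_n=d$ such that, for the total flow $\boldsymbol x=\boldsymbol s+\boldsymbol t$, the pair $(\boldsymbol x,\boldsymbol m)$ is an assignment and

$$\ell_j(x_j,m_j)\le \ell_n(x_n,m_n)\qquad\text{for all } j\in\operatorname{supp}(\boldsymbol t)\text{ and all } n. \tag{1}$$

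We then say that $\boldsymbol s$ *induces* $(\boldsymbol t,\boldsymbol m)$. The volume of $\boldsymbol s$ is unrestricted.

The notions studied in [3] are two special cases.

- A *Nash equilibrium* of volume $d$ is a pair $(\boldsymbol t,\boldsymbol m)$ induced by $\boldsymbol s=\boldsymbol 0$. A *best* Nash equilibrium is one of least cost.
- A *Stackelberg strategy* is a vector $\boldsymbol s$ of volume $\alpha r$ that induces some $(\boldsymbol t,\boldsymbol m)$. It is *optimal* if one of its outcomes minimizes $C(\boldsymbol x,\boldsymbol m)$ over all outcomes with compliant volume $\alpha r$. Thus, as in [3], a strategy is judged by the cheapest equilibrium that it induces.

### D. Main Result

*Definition 3: The NCF Strategy [3]:* Let $(\bar{\boldsymbol t},\bar{\boldsymbol m})$ be the best Nash equilibrium of volume $d$, and let $\bar k=\max\operatorname{supp}(\bar{\boldsymbol t})$. The NCF strategy $\bar{\boldsymbol s}$ fills the unused capacity of links $\bar k,\bar k+1,\dots$ in that order, until the compliant flow runs out:

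$$\bar s_n=\begin{cases}0, & n<\bar k,\\[2pt] \min\Big\{x_n^{\max}-\bar t_n,\ \alpha r-\sum_{i<n}\bar s_i\Big\}, & n\ge\bar k.\end{cases} \tag{2}$$

It is *well defined* if the best Nash equilibrium exists and is unique, and (2) places the whole volume $\alpha r$. To include $\alpha=1$, we set $\max\operatorname{supp}(\boldsymbol 0)=1$.

*Theorem 1: Optimality of the NCF Strategy:* Consider an instance $(N,r,\alpha)$ on a parallel network with HQSF latencies and $a_1<\dots<a_N$. The NCF strategy is well defined if and only if the instance has a Stackelberg strategy. In that case $\bar{\boldsymbol s}$ induces $(\bar{\boldsymbol t},\bar{\boldsymbol m})$, and

$$C(\boldsymbol s+\boldsymbol t,\boldsymbol m)\ \ge\ C(\bar{\boldsymbol s}+\bar{\boldsymbol t},\bar{\boldsymbol m})$$

for every Stackelberg strategy $\boldsymbol s$ and every $(\boldsymbol t,\boldsymbol m)$ that it induces. In particular, the NCF strategy is optimal.

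This is [3, Theorem 1], with the question of feasibility settled as well. The proof occupies Sections II and III-A, and the only outside result it uses is the intermediate value theorem. Table I compares it with the original.

**TABLE I. Ingredients of the Two Proofs**

| | Proof in [3] | Present proof |
|---|---|---|
| Supporting statements | Propositions 1–4, Corollaries 1–2, Lemmas 1–4 | Two lemmas |
| Existence of equilibria | Induction on $N$, using a formula for the maximum demand | Minimality of one index |
| Best Nash equilibrium | Comparison of two types of equilibria | Equality in a lower bound |
| Response to an arbitrary strategy | Equilibrium theory applied to shifted latencies | The same lower bound |
| Congestion flows | One for each pair of links | At most one for each link |

## II. Nash Equilibria

Throughout this section we suppose that at least one outcome exists. Define

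$$k=\min\big\{\max\operatorname{supp}(\boldsymbol t):(\boldsymbol s,\boldsymbol t,\boldsymbol m)\text{ is an outcome}\big\},\qquad b_n=\max\{a_n,a_k\}. \tag{3}$$

If $d=0$, then $k=1$ and both lemmas below are trivial, so their proofs assume $d>0$.

### A. Bounds Shared by All Outcomes

*Lemma 1: Latency and Flow Bounds:* For each $n<k$ there is a unique $u_n\in(0,x_n^{\max})$ with $\ell_n(u_n,1)=a_k$. Set $u_n=x_n^{\max}$ for $n\ge k$. In every outcome, the links $n<k$ are congested, and

$$\ell_n(x_n,m_n)\ge b_n\quad\text{and}\quad x_n\le u_n\qquad\text{for all } n. \tag{4}$$

*Proof:* Take any outcome. By (3), the followers use some link $j\ge k$. By (1), every link has latency at least $\ell_j(x_j,m_j)\ge a_k$, which gives the first bound.

A link $n<k$ has $a_n<a_k$, so it must be congested. On $[x_n,x_n^{\max})$, the function $\ell_n(\cdot,1)$ starts at a value at least $a_k$ and tends to $a_n$. It therefore equals $a_k$ at some point $u_n\ge x_n$. By (A2), this point is unique, and so does not depend on the outcome. For $n\ge k$, the second bound is the capacity constraint. ■

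Let $\boldsymbol m^k$ be the state vector in which exactly the links $n<k$ are congested. Call an assignment $(\boldsymbol x,\boldsymbol m^k)$ *tight* if $x_n=u_n$ for all $n<k$. Its latencies are exactly $b_1,\dots,b_N$, so its fastest links are $1,\dots,k$. This gives a way to construct outcomes:

**(T)** In a tight assignment, label any $d$ units of the flow on links $1,\dots,k$ as followers, and all other flow as compliant. The result is an outcome.

### B. Best Nash Equilibrium

*Lemma 2: The Followers Alone Attain the Minimum:* There is a unique best Nash equilibrium $(\bar{\boldsymbol t},\bar{\boldsymbol m})$ of volume $d$. It is tight, and $\max\operatorname{supp}(\bar{\boldsymbol t})=k$.

*Proof:* We claim that

$$\sum_{n<k}u_n\ <\ d\ \le\ \sum_{n\le k}u_n. \tag{5}$$

The right inequality follows from (4), applied to an outcome that attains the minimum in (3). If the left one failed, we could apply (T) to the tight assignment with flow $(u_1,\dots,u_{k-1},0,\dots,0)$. This would give an outcome with all followers on links before $k$, contradicting (3).

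By (5), the pair

$$\bar{\boldsymbol t}=\Big(u_1,\dots,u_{k-1},\ d-\sum_{n<k}u_n,\ 0,\dots,0\Big),\qquad \bar{\boldsymbol m}=\boldsymbol m^k$$

is a tight assignment of volume $d$ with support $\{1,\dots,k\}$. By (T) it is a Nash equilibrium, and its cost is $d\,a_k$.

By (4), every Nash equilibrium of volume $d$ costs at least $d\,a_k$, with equality only if each used link has latency $a_k$. In that case the links after $k$ are empty. The links $n<k$ are congested, hence used, and so carry $u_n$. Link $k$ carries the remainder, in free-flow. The equilibrium is therefore $(\bar{\boldsymbol t},\bar{\boldsymbol m})$. ■

## III. Optimal Stackelberg Strategies

### A. Proof of Theorem 1

If there is no outcome, then there is neither a Nash equilibrium of volume $d$ nor a Stackelberg strategy, and the theorem holds. Otherwise Lemmas 1 and 2 apply, and $\bar k=k$.

*Feasibility.* The capacity that $\bar{\boldsymbol t}$ leaves on links $k,\dots,N$ is $\sum_n u_n-d$. If a Stackelberg strategy exists, (4) gives $r\le\sum_n u_n$. The volume $\alpha r=r-d$ then fits, and $\bar{\boldsymbol s}$ is well defined.

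Conversely, suppose that $\bar{\boldsymbol s}$ is well defined, and put $\bar{\boldsymbol x}=\bar{\boldsymbol s}+\bar{\boldsymbol t}$. Since $\bar{\boldsymbol s}$ respects the capacities and adds nothing to the links before $k$, the assignment $(\bar{\boldsymbol x},\bar{\boldsymbol m})$ is tight. By (T), $\bar{\boldsymbol s}$ is a Stackelberg strategy and induces $(\bar{\boldsymbol t},\bar{\boldsymbol m})$.

*Optimality.* Let $l=\max\operatorname{supp}(\bar{\boldsymbol x})$. Because links are filled in order, $\bar x_n=u_n$ for $n<l$, and $\bar x_n=0$ for $n>l$. For any outcome with compliant volume $\alpha r$,

$$C(\boldsymbol x,\boldsymbol m)-C(\bar{\boldsymbol x},\bar{\boldsymbol m})\ \ge\ \sum_{n}(x_n-\bar x_n)\,b_n\ =\ \sum_{n}(x_n-\bar x_n)(b_n-b_l)\ \ge\ 0. \tag{6}$$

The first step uses (4) and the tightness of $(\bar{\boldsymbol x},\bar{\boldsymbol m})$. The second holds because $\boldsymbol x$ and $\bar{\boldsymbol x}$ both have volume $r$. For the third, recall that $b_1\le\dots\le b_N$ and $0\le x_n\le u_n$. Both factors are thus non-positive for $n<l$, both are non-negative for $n>l$, and the term $n=l$ is zero. ■

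### B. Set of Optimal Stackelberg Strategies

The equality case of (6) recovers the second theorem of [3].

*Corollary 1: All Optimal Strategies:* In the setting of Theorem 1, suppose that a Stackelberg strategy exists. A vector $\boldsymbol s\in\mathbb R_+^N$ of volume $\alpha r$ is an optimal Stackelberg strategy if and only if

$$s_n\le\bar x_n\ \text{ for } n\le k,\qquad s_n=\bar x_n\ \text{ for } n>k. \tag{7}$$

*Proof:* If (7) holds, then $\boldsymbol s$ induces $(\bar{\boldsymbol x}-\boldsymbol s,\bar{\boldsymbol m})$ by (T), at the optimal cost.

Conversely, let $(\boldsymbol s,\boldsymbol t,\boldsymbol m)$ give equality throughout (6). Equality in the first step means that each used link $n$ has latency $b_n$. The links $n<k$ are congested, hence used, so they carry $x_n=u_n=\bar x_n$. Since $l\ge k$ and $b_k<\dots<b_N$, equality in the last step gives $x_n=\bar x_n$ for all $n\ge k$ other than $l$. The volumes agree, so $\boldsymbol x=\bar{\boldsymbol x}$.

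In particular, link $k$ is used and has latency $a_k$. By (1), no follower takes a later link, and (7) follows. ■

Writing $\boldsymbol s=\bar{\boldsymbol s}+\boldsymbol\epsilon$ turns (7) into the conditions of [3, Theorem 2].

## IV. Summary and Concluding Remarks

On a parallel network with HQSF latencies and distinct free-flow latencies, no amount of compliant flow can give the followers a lower latency than their own best Nash equilibrium does. The extremal choice (3) proves this fact and constructs that equilibrium at the same time. Each link then has a least possible latency and a greatest possible flow, both independent of the leader's strategy. The NCF strategy is the greedy filling of the links within these bounds.

The argument also applies to other objectives. For any non-decreasing function $\varphi$, the chain (6) remains valid when each latency and each $b_n$ is replaced by its image under $\varphi$. Hence the NCF outcome, when it exists, minimizes $\sum_n x_n\,\varphi(\ell_n(x_n,m_n))$ among outcomes with compliant volume $\alpha r$. For example, it minimizes the volume of traffic whose latency exceeds a threshold, for all thresholds at once.

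## Appendix

### The Role of Continuity

Continuity appears in Table I of [3] and follows from the flux model of that paper, but it is not repeated in its Definition 1. The following example shows that Theorem 1 fails if continuity is omitted from (A2).

Take two links with $a_1=x_1^{\max}=1$ and $a_2=x_2^{\max}=2$, and let

$$\ell_1(x,1)=\begin{cases}2/x,&0<x\le 1/2,\\ 1/x,&1/2<x<1,\end{cases}\qquad \ell_2(x,1)=4/x.$$

Let $r=5/2$ and $\alpha=2/5$, so that $d=3/2$.

Consider an outcome with $s_1=0$. The followers use link 2, because $d>x_1^{\max}$. They also use link 1, which would otherwise be empty and faster. The two links thus share a latency $L\ge2$. Since $\ell_1$ takes no value in $[2,4)$, we have $L\ge4$, and the total flow is $6/L\le3/2$.

It follows that the only Nash equilibrium of volume $d$ has flow $(1/2,1)$. Formula (2) then gives $\bar{\boldsymbol s}=(0,1)$, which induces no equilibrium because $r>3/2$. Yet a Stackelberg strategy exists: $\boldsymbol s=(1/2,1/2)$ induces $\boldsymbol t=(0,3/2)$ with $\boldsymbol m=(1,0)$.
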